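# Procrastinating on a Budget: Tight Bounds for Anytime, Adaptive Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm configuration procedure tries out parameter settings of a solver in order to find one that is fast on average. "Structured Procrastination with Confidence" (SPC) does this in an anytime fashion and spends little effort on poor settings. However, its runtime bound multiplies the cost of every configuration by the logarithm of the number of steps taken, and it charges the worst-case amount for every configuration that is already acceptable. We present an anytime procedure that improves on both counts. It reaches failure probability $\zeta$ in time $O(\mathrm{OPT}\cdot H\cdot(\ln(1/\zeta)+\mathrm{Ent}))$. Here $\mathrm{OPT}\cdot H$ is at most SPC's bound with all logarithms deleted, and $\mathrm{Ent}$ is an entropy that is at most doubly logarithmic in the number of configurations. For constant $\zeta$, acceptable configurations drop out of the bound altogether, which can turn a quadratic bound into a linear one. We prove a matching lower bound: as a function of the individual terms of $H$, our guarantee is optimal up to a universal constant, entropy included.

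## 1 Introduction

The speed of a solver for a hard problem can depend heavily on how its parameters are set. Algorithm configuration automates the choice by running candidate settings, called *configurations*, on sample inputs. Heuristic tools such as ParamILS and SMAC (Hutter et al., 2009, 2011) are widely used for this purpose. Our objective throughout is to minimize average runtime.

Kleinberg et al. (2017) gave the first general procedure with a nearly optimal worst-case guarantee. It seeks an $(\varepsilon,\delta)$-*optimal* configuration: one that comes within a factor $1+\varepsilon$ of the best average runtime, $\mathrm{OPT}$, once its slowest $\delta$ fraction of runs is cut short. Two further properties are desirable. An *anytime* procedure is not told $\varepsilon$ or $\delta$, and meets more demanding targets as it runs. An *adaptive* procedure spends less on configurations that are far from optimal. This paper asks how much time a procedure with both properties needs.

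### 1.1 Structured Procrastination with Confidence and CapsAndRuns

Kleinberg, Leyton-Brown, Lucier and Graham (2019) obtained both properties with SPC. Let $S$ be the set of $(\varepsilon,\delta)$-optimal configurations, and let each $i\notin S$ be $(\varepsilon_i,\delta_i)$-suboptimal, with $\varepsilon_i\ge\varepsilon$ and $\delta_i\ge\delta$. Their Theorem 3.4 says that SPC returns a member of $S$, with high probability in the iteration count $t$, after time of order

$$
\mathrm{OPT}\cdot\Big(|S|\,\frac{\log(t\log(1/\delta))}{\varepsilon^2\delta}+\sum_{i\notin S}\frac{\log(t\log(1/\delta_i))}{\varepsilon_i^2\delta_i}\Big).\tag{1}
$$

To our knowledge, this is still the best published anytime bound for the problem.

A second line of work fixes $\varepsilon$ and $\delta$ in advance and halts with a certified answer. LeapsAndBounds (Weisz et al., 2018) benefits from low runtime variance. CapsAndRuns (Weisz et al., 2019) also benefits from large gaps, and competes with a stronger benchmark in which the best configuration is itself capped on a $\delta/2$ fraction of inputs. ImpatientCapsAndRuns (Weisz et al., 2020) extends this approach to infinite pools. These procedures are not anytime, and their bounds carry logarithmic factors from union bounds over configurations.

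### 1.2 Our Contributions

We introduce *Budgeted Procrastination* (BP), which is given a failure probability $\zeta$ but neither $\varepsilon$ nor $\delta$. Write $b_i=\varepsilon_i^{-2}\delta_i^{-1}$, and let $n$ be the number of configurations. Our main result, Theorem 3.4, strengthens (1) in three ways.

1. The logarithms become $\ln(1/\zeta)+\mathrm{Ent}$, where $\mathrm{Ent}$ measures how the $b_i$ are spread over scales. It is $O(\log\log n)$ in general, and constant when the $b_i$ occupy a bounded number of scales.
2. The term proportional to $|S|$ can be deleted in exchange for a factor $1/\zeta$. For constant $\zeta$ this can save a factor of order $n$.
3. The same analysis adapts to variance, and it covers the benchmark of CapsAndRuns if the user specifies that benchmark.

Theorem 4.1 shows that no better function of the $b_i$ is possible, up to a constant factor. This holds even for procedures that know all the $(\varepsilon_i,\delta_i)$ and need not certify their answers. We also show that the factor $1/\zeta$ is nearly necessary, and that $\zeta$ must be an input.

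BP obtains confidence bounds by counting how many instances a configuration gets through in a fixed slice of time. This avoids any union bound over captimes, quantiles or variances. The confidence of each test depends on how many tests of the same length preceded it, and the final answer is drawn at random from the longest tests. These two rules avoid union bounds over time and over configurations.

### 1.3 Other Related Work

Our entropy is the *gap entropy* that Chen and Li (2016) proposed for best-arm identification. Following progress by Chen, Li and Qiao (2017), their conjectures were proved by Aronow et al. (2026) and Yao et al. (2026). From Chen, Li and Qiao we take the idea of allotting error probability in proportion to work, and the lower-bound device of randomly deleting one arm per scale. Our lower bound also uses windows of sample counts, as all three papers do.

Those results do not imply ours. Their algorithms use unit-cost samples with a known sub-Gaussian scale, whereas a runtime sample costs its own value and may be arbitrarily heavy-tailed. Their lower bounds concern algorithms that must stop and be correct on every input, a requirement that an anytime procedure does not face.

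Using Feige's inequality to make a quantile of batch means optimistic appears in Cassel and Rosenberg (2026). Our batches have a fixed duration instead of a fixed size. Our confidence levels resemble those of MOSS (Audibert and Bubeck, 2009), and our output rule modifies the empirical distribution of plays studied by Bubeck et al. (2009). Katz-Samuels and Jamieson (2020) showed that finding a good arm can be cheaper than verifying it. Graham et al. (2023) give an anytime configuration procedure for a different objective, a bounded utility of runtime.

## 2 Model

There is a set $N$ of $n$ configurations and a distribution $\Gamma$ over instances. Configuration $i$ takes finite time $R(i,j)\ge\kappa_0$ on instance $j$, where $\kappa_0>0$ is known. If there is a global captime, we regard $R$ as already truncated at it. A procedure may draw instances and run configurations on them with captimes of its choice. A run with captime $\theta$ costs $\min\{R(i,j),\theta\}$ and reveals only this value and whether the run finished. Runs cannot be resumed. Time means the total cost of all runs.

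Define
$$
q_\delta(i)=\inf\{\theta:\Pr\nolimits_j(R(i,j)>\theta)\le\delta\},\qquad R^\delta(i)=\mathbb E_j\min\{R(i,j),q_\delta(i)\},
$$
with $\inf\emptyset=\infty$. Fix a known $\delta_0\in[0,1/2)$ and let $\mathrm{OPT}=\min_iR^{\delta_0}(i)$, assumed finite. The choice $\delta_0=0$ is the setting of Kleinberg et al. (2019). The choice $\delta_0=\delta/2$ gives the benchmark of CapsAndRuns.

**Definition 2.1.** Configuration $i$ is *$(\varepsilon,\delta)$-optimal* if $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}$, and *$(\varepsilon,\delta)$-suboptimal* otherwise.

Throughout, $\varepsilon,\varepsilon_i\in(0,1]$, while $\delta,\delta_i\in(0,1)$ are at least $2\delta_0$, and $\zeta\in(0,1/2]$. We write $\log$ for the base-2 logarithm and $\ln^+x=\max\{0,\ln x\}$.

**Definition 2.2.** Let $b=(b_i)$ be a finite list of positive numbers with sum $H$. *Class $s$* consists of the entries in $[2^s,2^{s+1})$. Let $n_s$ be their number, $H_s$ their sum, and $p_s=H_s/H$. Summing over nonempty classes, set
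$$
\mathrm{Ent}(b)=\sum_sp_s\ln\frac1{p_s},\qquad \Phi(b)=H\cdot\Big(\ln\frac1\zeta+\mathrm{Ent}(b)\Big).
$$
For an empty or all-zero list, set $\Phi=0$.

**Lemma 2.3.** A list of length $n$ has $\mathrm{Ent}(b)\le\min\{\ln n,\ 1+\ln(2+\log n)\}$.

Proofs not given in the main text are in Appendix A.

## 3 Budgeted Procrastination

### 3.1 Description of the algorithm

BP has three layers: probes, tests made of probes, and epochs made of tests.

**Probes.** A *probe of length $\tau$* for configuration $i$ uses a fresh stream of instances, with runtimes $X_1,X_2,\dots$. Suppose for the moment that runs can be paused. Put $\beta=3\delta_0/2$.

In round $k=1,2,\dots$, the probe raises a level $y$ from zero, making sure that each instance $j\le k$ has received at least $\min\{X_j,y\}$ time. The round ends as soon as at most $\beta k$ of these instances have $X_j>y$. Those instances are put off until later. Thus the round ends at the level $\theta_k$ equal to the $(k-\lfloor\beta k\rfloor)$-th smallest of $X_1,\dots,X_k$. The total work through round $k$ is
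$$
W_k=\sum_{j\le k}\min\Big\{X_j,\ \max_{j\le m\le k}\theta_m\Big\},\qquad W_0=0.
$$
This sequence is nondecreasing and unbounded. The probe stops after $\tau$ units of work and reports
$$
\frac{\tau}{k^*+2},\qquad\text{where }k^*=\max\{k:W_k\le\tau\}.
$$
When $\delta_0=0$, the probe simply solves instances one after another, and $k^*$ is the number it finishes.

Pausing can be simulated. Whenever the time credited to an instance reaches $2^l\kappa_0$ for an integer $l\ge0$, and its runtime is still unknown, run it from scratch with captime $2^{l+1}\kappa_0$. These captimes sum to at most four times the credited time. A probe therefore costs at most $4\tau$.

**Tests.** A *test of length $\tau$ and strength $h$* runs $78h$ independent probes of length $\tau$ and reports the $h$-th smallest value. It costs at most $312h\tau$.

**Epochs.** Let $\lambda=\ln(60/\zeta)$ and $\tau_r=2^r\kappa_0$. A test at *stage* $r$ has length $\tau_r$.

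> **Algorithm 1: one epoch of BP, with budget $B$**
>
> 1. Set $r_i:=0$ and $L_i:=0$ for all $i\in N$.
> 2. Choose $i$ with the smallest $L_i$, and open a test of $i$ at stage $r=r_i$. Let its *rank* $k$ be the number of tests opened at this stage so far, including this one. Give it strength
> $$h=\Big\lceil4\lambda+4\ln^+\frac{B}{k\tau_r}\Big\rceil .$$
> 3. If $h\tau_r$ is at most the remaining budget, *charge* the test $h\tau_r$ and run it. Set $L_i$ to its report, increment $r_i$, and go to step 2. Otherwise, charge the test all the remaining budget without running it.
> 4. Lay the opened tests along $[0,B]$ in order of increasing stage, as intervals whose lengths are their charges. Select the test containing a uniformly random point of $[B/2,B]$, and recommend its configuration.

We call a test *completed* if it was run. All tests except the last are completed, and the charges sum to exactly $B$.

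BP runs independent epochs with budgets $\kappa_0,2\kappa_0,4\kappa_0,\dots$. The epoch with budget $B$ is over by time $624B$. When interrupted at time $T$, BP returns the recommendation of the last epoch with $624B\le T$, or an arbitrary configuration if there is none. This choice of epoch does not depend on the data, and it satisfies $B>T/1248$.

### 3.2 Justification of the lower confidence bound

A single probe is a valid lower bound with constant probability, whatever the runtime distribution.

**Lemma 3.1.** If $R^{\delta_0}(i)\le\mu$, then a probe of $i$ of any length reports at most $\mu$ with probability at least $1/39$. A test of strength $h$ reports more than $\mu$ with probability at most $e^{-h/4}$.

Conversely, a sufficiently long test exposes a slow configuration. The test does not need to know which quantile witnesses the slowness.

**Lemma 3.2.** Suppose that $\mu>0$ and $R^\delta(i)\ge(1+\varepsilon)\mu$. Let
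$$
v=\frac{\operatorname{Var}_j\min\{R(i,j),q_\delta(i)\}}{R^\delta(i)^2},\qquad w=\frac1\varepsilon+\frac v{\varepsilon^2}+\frac{\mathbf 1[\delta_0>0]}{\delta}.
$$
Then $w\le3\varepsilon^{-2}\delta^{-1}$. A test of $i$ of length at least $32000\,\mu w$ and strength $h$ reports at most $\mu$ with probability at most $e^{-h}$.

Put $K=10^5$. We call $w\in[1,\infty]$ a *price of $i$ at level $\mu$* if, for every $h$, every test of $i$ of strength $h$ and length at least $K\mu w$ reports at most $\mu$ with probability at most $e^{-h}$. In the situation of Lemma 3.2, both $w$ and $\varepsilon^{-2}\delta^{-1}$ are prices. The value $\infty$ is always a price.

The strengths are chosen so that the budget itself controls the total error of the best configuration's tests.

**Lemma 3.3.** Let $\mu\ge\mathrm{OPT}$. Let $\mathcal V$ be the event that, throughout an epoch, the configuration chosen in step 2 has $L_i\le\mu$. Then $\Pr(\mathcal V)\ge1-e^{-\lambda}$.

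### 3.3 Running time analysis

**Theorem 3.4.** There is a universal constant $C$ such that the following holds for every $\varepsilon$ and $\delta$. Let $S\ne N$ be the set of $(\varepsilon,\delta)$-optimal configurations. Suppose each $i\notin S$ is $(\varepsilon_i,\delta_i)$-suboptimal, with $\varepsilon_i\ge\varepsilon$ and $\delta_i\ge\delta$, and put $b_i=\varepsilon_i^{-2}\delta_i^{-1}$. For $i\in S$, put $b_i=\max_{k\notin S}b_k$. If BP is interrupted at any fixed time
$$
T\ \ge\ C\cdot\mathrm{OPT}\cdot\min\Big\{\Phi\big((b_i)_{i\in N}\big),\ \frac1\zeta\,\Phi\big((b_i)_{i\notin S}\big)\Big\},
$$
then it returns an $(\varepsilon,\delta)$-optimal configuration with probability at least $1-\zeta$.

The same holds if, for $i\notin S$, we instead take $b_i$ to be the quantity $w$ of Lemma 3.2 for the pair $(\varepsilon_i,\delta_i)$.

Every $b_i=\varepsilon_i^{-2}\delta_i^{-1}$ is at most $\varepsilon^{-2}\delta^{-1}$. Hence, for $t\ge n$, setting $\zeta=1/t$ in the first term recovers the order of (1). The theorem has no dependence on $\kappa_0$, on a global captime, or on the number of iterations.

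**Example 3.5.** Suppose half of the configurations are $(1,1/2)$-suboptimal, one more is $(\varepsilon,\delta)$-suboptimal, and the rest are $(\varepsilon,\delta)$-optimal. Bound (1) is at least of order $\mathrm{OPT}\cdot n\,\varepsilon^{-2}\delta^{-1}\log t$. BP succeeds with probability $0.99$ in time $O(\mathrm{OPT}\cdot(n+\varepsilon^{-2}\delta^{-1}))$. When $\varepsilon^{-2}\delta^{-1}=n$, this replaces $n^2\log t$ by $n$.

The proof divides tests into two kinds. The first kind are too short to expose their configuration, and we pay for them in full. A test of small rank is strong and therefore expensive, but few tests have small rank. Summing these charges produces the entropy.

**Lemma 3.6.** Let $A\subseteq N$, let $(w_i)_{i\in A}$ be positive and finite, and let $\sigma>0$. In every execution of an epoch, the tests of configurations $i\in A$ with length less than $2\sigma w_i$ have total charge at most
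$$600\,\sigma\,\Phi\big((w_i)_{i\in A}\big)+8e^{-\lambda}B.$$

A test of the second kind occurs only after a misleading report. The *successor* of a completed test is the next test opened for the same configuration, if there is one. A successor may be much stronger than its predecessor, but the next lemma shows that this does not matter in aggregate.

**Lemma 3.7.** Suppose that some completed tests are *marked*. Suppose also that each completed test, conditional on the history at its opening, is marked with probability at most $e^{-\lambda}$. Then the successors of marked tests have expected total charge at most $6e^{-\lambda}B$.

Together, these lemmas describe the recommendation of one epoch.

**Lemma 3.8.** Let $\mu\ge\mathrm{OPT}$ and $u\ge0$, and let $w_i$ be a price of $i$ at level $\mu$ for each $i\in N$. Suppose that
$$B\ge2400K\mu\,\Phi\big((\min\{w_i,u\})_{i\in N}\big).$$
Then, for any set $D$ of configurations with finite $w_i$, the epoch recommends a member of $D$ with probability at most
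$$
\frac\zeta2+\frac{1200K\mu}{B}\,\Phi\big((w_i)_{i\in D,\ w_i>u}\big).
$$

The two terms of Theorem 3.4 correspond to $u=\max_{i\notin S}b_i$ and $u=0$. Appendix B explains how a user can read a guarantee off an execution.

## 4 Lower Bounds

In this section $\delta_0=0$ and $\kappa_0=1$. Procedures may be randomized and may know $T$.

**Theorem 4.1.** Let $n\ge2$ and $\zeta\le1/16$. Fix pairs $(\varepsilon_i,\delta_i)\in(0,1]\times(0,1/8]$ for $i=2,\dots,n$, and put $b_i=\varepsilon_i^{-2}\delta_i^{-1}$ and $H=\sum_ib_i$. Let $\mathcal P$ be the set of problems with $\mathrm{OPT}=3$ whose $n$ configurations can be numbered so that configuration $1$ is optimal and each $i\ge2$ is $(\varepsilon_i,\delta_i)$-suboptimal.

Suppose a procedure uses time at most $T$ and returns the optimal configuration with probability at least $1-\zeta$ on every problem in $\mathcal P$. Then:

(a) $T\ge H\ln(1/\zeta)/88$.

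(b) If the $\delta_i$ are all equal, then $T\ge\Phi(b_2,\dots,b_n)/600$.

For $\varepsilon\le\min_i\varepsilon_i$ and $\delta\le\min_i\delta_i$, the optimal configuration is the only $(\varepsilon,\delta)$-optimal one. The list in Theorem 3.4 then consists of $b_2,\dots,b_n$ and one extra copy of the largest entry. The extra copy at most doubles $H$ and increases $H\cdot\mathrm{Ent}$ by at most $2H\ln2$. So part (b) matches Theorem 3.4 up to a universal constant.

Every list with entries at least $8$ arises in part (b), by taking $\delta_i=1/8$. For unequal $\delta_i$, part (a) still matches the upper bound whenever $\zeta\le1/\log n$, by Lemma 2.3.

Next we show that acceptable configurations cannot be ignored at high confidence.

**Proposition 4.2.** Let $n\ge2$, $\delta\le1/8$ and $T\le n/(88\varepsilon^2\delta)$. Every procedure using time at most $T$ fails with probability at least $1/(5n)$ on some problem with $n$ configurations, $\mathrm{OPT}=3$, and exactly one $(\varepsilon,\delta)$-suboptimal configuration.

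Taking $n=\lfloor1/(6\zeta)\rfloor$ for $\zeta\le1/12$ shows that any bound independent of $|S|$ must grow at least linearly in $1/\zeta$.

Finally, one might hope for a single procedure that satisfies Theorem 3.4 for all $\zeta$ at once. No such procedure exists.

**Proposition 4.3.** For each $\delta\le1/28$ there are two problems $A$ and $A'$, each with two configurations and $\mathrm{OPT}\le7$, with the following properties. The worse configuration is $(1,\delta)$-suboptimal in $A$, and the worse configuration is $(1,1/2)$-suboptimal in $A'$. If a procedure using time at most $T$ returns the worse configuration with probability at most $1/2$ on $A$ and at most $z$ on $A'$, then
$$T\ge\frac{\ln(1/(4z))}{156\,\delta}.$$

A procedure valid for all $\zeta$ would, at some time $T=\Theta(1/\delta)$, succeed on $A$ with probability $1/2$ and have $z=e^{-\Omega(T)}$. This contradicts the proposition as $\delta\to0$. The proposition also accounts for the logarithm in (1). A procedure whose error on easy problems decays like $1/T$ must pay a logarithmic factor on $A$, even to succeed half the time.

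## 5 Handling Many Configurations

As in Section 4 of Kleinberg et al. (2019), a large pool can be handled by sampling. Suppose a random configuration satisfies $R^{\delta_0}(i)\le\mu$ with probability at least $\gamma$, and read Definition 2.1 with $\mu$ in place of $\mathrm{OPT}$. Let $u=\varepsilon^{-2}\delta^{-1}$. Put $b(i)=u$ if $i$ is $(\varepsilon,\delta)$-optimal, and $b(i)=\varepsilon_i^{-2}\delta_i^{-1}\le u$ otherwise. Let $\bar b=\mathbb E\,b(i)$.

**Corollary 5.1.** Run BP on $n=\lceil\gamma^{-1}\ln(1/\zeta)\rceil$ independently sampled configurations. At any fixed time
$$T\ge3C\mu n\bar b\,\big(\ln(1/\zeta)+1+\ln(2+\log n)\big),$$
it returns an $(\varepsilon,\delta)$-optimal configuration with probability at least $1-3\zeta$.

*Proof.* Except with probability $(1-\gamma)^n\le\zeta$, the sample has $\mathrm{OPT}\le\mu$. The variables $b(i)/u$ lie in $[0,1]$ and have mean at least $\gamma$. By the Chernoff bound, $\sum_ib(i)\le3n\bar b$ except with probability $e^{-n\gamma}\le\zeta$. Condition on a sample with both properties. Apply Lemma 3.8 with $D$ the set of suboptimal configurations, using prices $b(i)$ on $D$ and $\infty$ elsewhere. Its hypothesis holds by Lemma 2.3 and the value of $C$ in Appendix A.8. ∎

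## 6 Conclusion

We have determined, up to a universal constant, the best anytime guarantee that can be expressed in terms of the quantities $\varepsilon_i^{-2}\delta_i^{-1}$. It replaces the logarithms in SPC's bound by a confidence term and an entropy. At constant confidence it does not depend on the number of acceptable configurations.

The lower bound is a worst case over problems with given $(\varepsilon_i,\delta_i)$, and individual problems can be easier. When the $\delta_i$ differ and $\zeta>1/\log n$, the dependence on the pairs themselves is determined only up to a factor $O(\log\log n)$. Our constants are very large and we have run no experiments, so whether these ideas help in practice remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

There are at most $n$ nonempty classes, so $\mathrm{Ent}\le\ln n$. For the other bound, draw $i$ with probability $b_i/H$. Let $Y$ be the index of the highest nonempty class minus the index of the class of $b_i$. Then $Y$ has entropy $\mathrm{Ent}(b)$, and $0\le Y\le1+\log(H/b_i)$, so $\mathbb EY\le1+\log n$. Among distributions on the nonnegative integers with mean $m$, the geometric has the largest entropy, which is at most $1+\ln(1+m)$. ∎

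### A.2 Proof of Lemma 3.1

We use two published inequalities.

- **Feige (2006, Theorem 1).** If $Y$ is a sum of independent nonnegative variables, each with mean at most $1$, then $\Pr(Y<\mathbb EY+1)\ge1/13$.
- **Harris (1960).** If $E$ and $E'$ are decreasing events in finitely many independent real variables, then $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$.

Let $k=\lceil\tau/\mu\rceil-2$. If $k\le0$, the probe always reports at most $\mu$. Otherwise,
$$
(k+1)\mu<\tau\le(k+2)\mu,\qquad\text{and the probe reports at most }\mu\text{ iff }W_k\le\tau.\tag{2}
$$
Let $\theta=q_{\delta_0}(i)$, so that $\Pr(X_j>\theta)\le\delta_0$. Let $E$ be the event $\sum_{j\le k}\min\{X_j,\theta\}<(k+1)\mu$. Feige's inequality gives $\Pr(E)\ge1/13$.

Let $f_m$ be the fraction of $X_1,\dots,X_m$ that exceed $\theta$, and let $E'$ be the event that $f_m\le\beta$ for all $m\le k$. If $\delta_0=0$, then $\Pr(E')=1$. Otherwise, $f_k,f_{k-1},\dots,f_1$ is a nonnegative martingale with mean at most $\delta_0$. Doob's maximal inequality then gives $\Pr(E')\ge1-\delta_0/\beta=1/3$.

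Both events are decreasing in $X_1,\dots,X_k$, so $\Pr(E\cap E')\ge1/39$. On $E'$ we have $\theta_m\le\theta$ for all $m\le k$. Hence on $E\cap E'$,
$$W_k\le\sum_{j\le k}\min\{X_j,\theta\}<\tau,$$
which proves the first claim.

Among $78h$ probes, the expected number reporting at most $\mu$ is at least $2h$. By the Chernoff bound, fewer than $h$ do so with probability at most $e^{-h/4}$. ∎

### A.3 Proof of Lemma 3.2

Write $\phi=q_\delta(i)$, $m=R^\delta(i)$ and $p=\Pr(X_1\ge\phi)$. The definition of $\phi$ gives $p\ge\delta$, and so $m\ge\delta\phi$. The capped runtime has second moment at most $\phi m$. Therefore $v\le\phi/m\le1/\delta$, and $w\le3\varepsilon^{-2}\delta^{-1}$.

Consider one probe, with $k$ as in (2). We have $k\ge\tau/\mu-2\ge16000w$, and in particular $2\le k\varepsilon/2$. Thus
$$
\tau\le(1+\varepsilon/2)k\mu\le\frac{1+\varepsilon/2}{1+\varepsilon}\,km\le(1-\varepsilon/4)km.
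$$
By Chebyshev's inequality, $\sum_{j\le k}\min\{X_j,\phi\}\le\tau$ with probability at most $16v/(k\varepsilon^2)$.

It remains to compare this sum with $W_k$. If $\delta_0=0$, then $W_k=\sum_{j\le k}X_j$, which is at least the sum. If $\delta_0>0$, then $W_k$ is at least the sum whenever $\theta_k\ge\phi$. That holds when more than $\beta k$ of $X_1,\dots,X_k$ are at least $\phi$. Since $\beta\le3p/4$, Chebyshev's inequality shows that this fails with probability at most $16/(kp)\le16/(k\delta)$.

A probe therefore reports at most $\mu$ with probability at most $16w/k\le10^{-3}$. At least $h$ of $78h$ probes do so with probability at most
$$\binom{78h}{h}10^{-3h}\le(78e/1000)^h\le e^{-h}.\qquad∎$$

### A.4 Proof of Lemma 3.3

Let $y_r$ be $\tau_r$ times the number of completed tests at stage $r$. Every strength is at least $4$, so
$$\sum_ry_r\le B/4.\tag{3}$$
A completed test at stage $r$ with rank $k$ has $k\tau_r\le y_r$.

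Let $i^*$ attain $\mathrm{OPT}$. The strength of a test, and whether it will be completed, are determined when it is opened. By Lemma 3.1, a completed test of $i^*$ with stage $r$ and rank $k$ reports more than $\mu$ with conditional probability at most $e^{-h/4}\le e^{-\lambda}k\tau_r/B$. There is at most one test of $i^*$ per stage. By (3), these conditional probabilities sum to at most $e^{-\lambda}$ in every execution.

Hence, with probability at least $1-e^{-\lambda}$, we have $\min_iL_i\le L_{i^*}\le\mu$ throughout the epoch. ∎

### A.5 Proof of Lemma 3.6

We first show that, for every $a>0$, any set of at most $m$ tests at stage $r$ has total charge at most
$$
m\tau_r\big(5\lambda+4\ln^+(B/a)\big)+4a.\tag{4}
$$
Indeed, the test of rank $k$ has strength at most $5\lambda+4\ln^+(B/a)+4\ln^+(a/(k\tau_r))$. Ranks within a stage are distinct, and
$$\sum_{k\ge1}\tau_r\ln^+\frac a{k\tau_r}\le\int_0^a\ln\frac ax\,dx=a.$$
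This proves (4).

Now apply Definition 2.2 to $(w_i)_{i\in A}$ and fix a class $s$. The relevant tests of this class have length less than $\sigma2^{s+2}$. Number the stages with such lengths $l=0,1,\dots$, starting from the longest. At stage number $l$ the class has at most $n_s$ tests, each of length less than $\sigma2^{s+2-l}$. Their total length is at most $4\sigma H_s2^{-l}$.

By (4) with $a=e^{-\lambda}p_s2^{-l}B$, their charge is at most
$$
4\sigma H_s2^{-l}\big(9\lambda+4\ln(1/p_s)+4l\ln2\big)+4e^{-\lambda}p_s2^{-l}B.
$$
Sum over $l$ and $s$, using $\sum_l2^{-l}=\sum_ll2^{-l}=2$ and $4\ln2\le\lambda$. The total is at most
$$8\sigma H(10\lambda+4\,\mathrm{Ent})+8e^{-\lambda}B.$$
The lemma follows because $\lambda\le7\ln(1/\zeta)$ for $\zeta\le1/2$. ∎

### A.6 Proof of Lemma 3.7

Suppose stage $r$ has $m_r\ge1$ marked tests, with total charge $G_r$. With $y_r$ as in A.4, each of them has strength at least $4\lambda+4\ln(B/y_r)$. Hence
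$$G_r\ge m_r\tau_r\big(4\lambda+4\ln(B/y_r)\big).$$
They have at most $m_r$ successors, all at stage $r+1$. By (4) with $a=e^{-\lambda}y_r$, the successors are charged at most
$$
2m_r\tau_r\big(9\lambda+4\ln(B/y_r)\big)+4e^{-\lambda}y_r\ \le\ 5G_r+4e^{-\lambda}y_r.
$$
By (3), the total over all stages is at most $5\sum_rG_r+e^{-\lambda}B$. The charge of a test is fixed when it is opened, and all charges sum to $B$. The hypothesis therefore gives $\mathbb E\sum_rG_r\le e^{-\lambda}B$. ∎

### A.7 Proof of Lemma 3.8

Call a test of $i$ with length $\tau$ *regular* if $\tau<2K\mu w_i$, and *short* if $\tau<2K\mu u$. Mark it if it is completed, has $\tau\ge K\mu w_i$, and reports at most $\mu$. Let $I$ be the total charge of the successors of marked tests. Every strength is at least $\lambda$, so the definition of a price and Lemma 3.7 give $\mathbb EI\le6e^{-\lambda}B$.

Tests at stage $0$ are regular, since $\kappa_0\le\mu$. An irregular test thus has a predecessor, whose length is at least $K\mu w_i$. On $\mathcal V$, that predecessor reported at most $\mu$ and is marked. So on $\mathcal V$ the irregular tests have total charge at most $I$.

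By Lemma 3.6 with $\sigma=K\mu$, the tests that are both regular and short have total charge at most $B/4+8e^{-\lambda}B\le B/2$. (If $u=0$ there are none.) Short tests occupy an initial segment of $[0,B]$. The length they cover within $[B/2,B]$ is therefore at most the charge of the irregular short tests. It follows that, on $\mathcal V$, tests that are short or irregular cover length at most $I$ within $[B/2,B]$. Thus
$$
\Pr(\mathcal V\text{ holds and the selected test is short or irregular})\le\frac{2\,\mathbb EI}B\le12e^{-\lambda}.\tag{5}
$$

A test of $i$ that is regular and not short has $w_i>u$. By Lemma 3.6, such tests with $i\in D$ have total charge at most $600K\mu\Phi'+8e^{-\lambda}B$, where $\Phi'=\Phi((w_i)_{i\in D,\,w_i>u})$. Combining this with (5) and Lemma 3.3, the recommendation lies in $D$ with probability at most
$$(1+12+16)e^{-\lambda}+1200K\mu\Phi'/B.$$
Finally, $29e^{-\lambda}\le\zeta/2$. ∎

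### A.8 Proof of Theorem 3.4

Take $C=1248\cdot2400K$. The hypothesis implies $T\ge624\kappa_0$, so BP answers from an epoch with $B>T/1248$.

Apply Lemma 3.8 with $\mu=\mathrm{OPT}$ and $D=N\setminus S$. Use $w_i=\infty$ for $i\in S$ and $w_i=b_i$ for $i\notin S$. Under either definition of $b_i$, these are prices by Lemma 3.2.

If the first term attains the minimum, take $u=\max_{i\notin S}b_i$. Then $\min\{w_i,u\}=b_i$ for all $i$, so the hypothesis on $B$ holds. No member of $D$ has $w_i>u$, and the failure probability is at most $\zeta/2$.

If the second term attains the minimum, take $u=0$. The hypothesis on $B$ is vacuous. Since $B\ge2400K\mu\,\Phi((b_i)_{i\notin S})/\zeta$, the failure probability is at most $\zeta/2+\zeta/2$. ∎

### A.9 Proof of Theorem 4.1

**Setup.** In all our constructions, runtimes are independent across configurations and instances. A run that lasts less than one time unit reveals nothing. We can only help the procedure by letting every other run reveal its whole runtime at unit cost. The procedure is then a bandit algorithm that draws at most $T$ samples.

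Let $Q$ and $P$ be the laws of its execution when configuration $i$ has runtime law $\nu_i$ and $\nu_i'$, respectively. Let $M_i$ be the number of samples of $i$. For every event $E$,
$$
\sum_i\mathbb E_Q[M_i]\,\mathrm{KL}(\nu_i\|\nu_i')=\mathrm{KL}(Q\|P)\ \ge\ Q(E)\ln\frac1{P(E)}-\ln2.\tag{6}
$$
The equality is the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). The inequality follows from data processing.

Let $D(\delta,a)$ be the law that takes the value $1+1/\delta$ with probability $a\delta$, and the value $1$ otherwise. Its mean is $1+a$. For $a>1$, capping at $q_\delta$ does not change it. So when $\mathrm{OPT}=3$, the law $D(\delta,2)$ is optimal and $D(\delta,2+4\varepsilon)$ is $(\varepsilon,\delta)$-suboptimal.

For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. When $\delta\le1/8$ and $p'\in[2\delta,6\delta]$, the denominator is at least $3\delta/2$. The divergence between $D(\delta,2)$ and $D(\delta,2+4\varepsilon)$ is therefore at most $11\varepsilon^2\delta$ in either direction.

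A *filler* is a configuration that always takes time $7$. When $\mathrm{OPT}=3$, it is $(\varepsilon_i,\delta_i)$-suboptimal for every $i$.

**Part (a).** Under $Q$, let configuration $1$ be a filler and let each $i\ge2$ have law $D(\delta_i,2+4\varepsilon_i)$. Changing one configuration $i\ge2$ to $D(\delta_i,2)$ gives a problem in $\mathcal P$, with the filler taking the number $i$.

All but at most one $i$ are returned with $Q$-probability at most $1/2$. For these, apply (6) to the event that $i$ is not returned:
$$
11\,\mathbb E_Q[M_i]/b_i\ \ge\ \tfrac12\ln(1/\zeta)-\ln2\ \ge\ \tfrac14\ln(1/\zeta).
$$
Summing gives $44T\ge(H-\max_ib_i)\ln(1/\zeta)$.

Next, let $i$ maximize $b_i$. Take two configurations with laws $D(\delta_i,2)$ and $D(\delta_i,2+4\varepsilon_i)$, together with $n-2$ fillers. This problem lies in $\mathcal P$, as does the problem with the two laws exchanged. Applying (6) to the event that the first configuration is returned gives $44T\ge b_i\ln(1/\zeta)$. Adding the two inequalities proves (a).

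**Part (b).** Let $\delta$ be the common value of the $\delta_i$. For each nonempty class $s$, let *type $s$* be the law $D(\delta,2+4\varepsilon_i)$ for the largest $\varepsilon_i$ in that class. It meets the suboptimality requirement of every member of the class, and its divergence from $D(\delta,2)$ is at most $11\cdot2^{-s}$.

Build a random problem as follows. For each $s$, include $n_s-1$ configurations of type $s$. Include one more that is either of type $s$ or a filler, according to an independent fair coin. Then add one *special* configuration and permute all $n$ uniformly. We consider four joint laws of the coins, the permutation and the execution:

- $P$: the special configuration has law $D(\delta,2)$.
- $Q$: the special configuration is a filler.
- $P_s$: the law $P$ conditioned on coin $s$ choosing a filler.
- $Q_s$: the same as $P_s$, except that the special configuration has type $s$.

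Let $M$ be the number of samples of the special configuration, and let $F$ be the event that it is not returned. Every problem generated under $P$ lies in $\mathcal P$. Hence $P(F)\le\zeta$ and $P_s(F)\le\zeta$. Put $x_s=2^{-s}\,\mathbb E_{Q_s}M$.

Under $Q_s$, the problem is distributed as under $Q$ conditioned on coin $s$ choosing type $s$, an event of probability $1/2$. Given the problem and the execution, the special configuration is uniform among the $n_s$ configurations of type $s$. So $n_s\mathbb E_{Q_s}M$ is at most twice the $Q$-expected number of samples of type $s$. Likewise, $n_sQ_s(F^c)$ is at most twice the $Q$-probability of returning a configuration of type $s$. Summing over $s$ gives
$$
\sum_sn_s2^sx_s\le2T,\qquad\sum_sQ_s(F^c)\le2.\tag{7}
$$
In particular, all but at most $16$ classes satisfy $Q_s(F)\ge7/8$. Call these classes *typical*, and fix one.

The event $F\cap\{M\le2^s/88\}$ depends on the special configuration's samples only through the first $\lfloor2^s/88\rfloor$ of them. The divergence between the laws of these samples under $Q_s$ and $P_s$ is at most $1/8$. By Pinsker's inequality, the event has $Q_s$-probability at most $\zeta+1/4\le3/8$. Thus $Q_s(F\cap\{M>2^s/88\})\ge1/2$, and in particular $x_s>0$. By Markov's inequality, the event
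$$E_s=F\cap\{2^s/88<M\le4x_s2^s\}$$
has $Q_s(E_s)\ge1/4$. Since $\mathrm{KL}(Q_s\|P_s)\le11x_s$, inequality (6) yields
$$P(E_s)\ge\tfrac12P_s(E_s)\ge e^{-44x_s}/32.$$

On $E_s$ we have $1/(4x_s)\le2^s/M$. Therefore, pointwise,
$$\sum_{s\text{ typical}}\frac{\mathbf 1_{E_s}}{4x_s}\le\mathbf 1_F\sum_{s:\,2^s<88M}\frac{2^s}M\le176\cdot\mathbf 1_F.$$
Take expectations under $P$ and use $x\le e^x$. This gives $\sum_{s\text{ typical}}e^{-45x_s}\le128\cdot176\,\zeta\le1408$. Including the other classes, $Z:=\sum_se^{-45x_s}\le1424<16^3$.

Gibbs' inequality, applied to the distribution $(e^{-45x_s}/Z)_s$, gives $\mathrm{Ent}\le45\sum_sp_sx_s+\ln Z$. Using $H_s\le2n_s2^s$ and (7),
$$H\cdot\mathrm{Ent}\le180T+3H\ln(1/\zeta).$$
By part (a), $\Phi\le180T+4\cdot88T\le600T$. ∎

### A.10 Proofs of Propositions 4.2 and 4.3

*Proposition 4.2.* Give all configurations the law $D(\delta,2+3\varepsilon)$, whose mean is $3(1+\varepsilon)$. Choose $i$ uniformly and independently. It is returned with probability $1/n\le1/2$, and it is sampled at most $T/n$ times in expectation.

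Now change the law of $i$ to $D(\delta,2)$. By (6), the divergence between the two experiments is at most $11\varepsilon^2\delta T/n\le1/8$. By Pinsker's inequality, $i$ is now returned with probability at most $3/4$. So for some fixed $i$, some $j\ne i$ is returned with probability at least $1/(4n)$.

In this problem every configuration is $(\varepsilon,\delta)$-optimal. Any increase in the parameter $a$ of $j$ makes $j$ the only suboptimal configuration. At most $T$ samples are drawn, so the probability of returning $j$ is continuous in $a$. For a small enough increase it remains at least $1/(5n)$. ∎

*Proposition 4.3.* In both problems the second configuration is a filler. The first has law $D(\delta,14)$ in $A$ and law $D(\delta,2)$ in $A'$. In $A$ we have $\mathrm{OPT}=7$, and the first configuration has $R^\delta=15>14$. In $A'$ we have $\mathrm{OPT}=3$, and the filler has $R^{1/2}=7>6$.

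The divergence per sample is at most $(12\delta)^2/(2\delta(1-2\delta))\le78\delta$. Applying (6) to the event that the filler is returned gives $78\delta T\ge\frac12\ln(1/z)-\ln2$, which is the claim. ∎

## B Reading a Guarantee from an Execution

Suppose the test selected in step 4 has stage $r\ge1$, and its predecessor reported $\ell$. Say that the epoch *certifies* $(\varepsilon,\delta)$ if $\tau_r\ge2K\ell\,\varepsilon^{-2}\delta^{-1}$. The user can check this condition.

**Lemma B.1.** Fix $\varepsilon$ and $\delta$, and let $u=\varepsilon^{-2}\delta^{-1}$. For every budget, the probability that the epoch certifies $(\varepsilon,\delta)$ and recommends an $(\varepsilon,\delta)$-suboptimal configuration is at most $\zeta$. If the budget satisfies the hypothesis of Lemma 3.8 with this $u$ and $\mu=\mathrm{OPT}$, then the epoch certifies $(\varepsilon,\delta)$ with probability at least $1-\zeta$.

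*Proof.* Let $\mathcal V$ be the event of Lemma 3.3 for $\mu=\mathrm{OPT}$. Mark a completed stage-$r$ test if its configuration is $(\varepsilon,\delta)$-suboptimal and it reports at most $\mu_r=\min\{\mathrm{OPT},\tau_r/(Ku)\}$. Lemma 3.2, applied with $\mu_r$, shows that the hypothesis of Lemma 3.7 holds.

On $\mathcal V$, a false certificate requires the selected test to be the successor of a marked test. The probability of a false certificate is therefore at most $e^{-\lambda}+12e^{-\lambda}\le\zeta$.

For the second claim, use (5) and Lemma 3.3. With probability at least $1-13e^{-\lambda}$, the event $\mathcal V$ holds and the selected test is not short. In that case $r\ge1$, $\ell\le\mathrm{OPT}$, and $\tau_r\ge2K\,\mathrm{OPT}\,u\ge2K\ell u$. ∎
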